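# Universal learning with uncountably many labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** With countably many labels, the best learning curves for a hypothesis class decay exponentially, linearly, or arbitrarily slowly, and two kinds of infinite tree decide which. Hanneke, Moran, and Zhang proved this up to logarithmic factors and left the case of uncountably many labels open. We show that these three rates are still the only ones, and that Littlestone trees still characterize the exponential rate. However, DSL trees no longer characterize the linear rate: there is a compact class of DS dimension one on which every universally measurable learner is arbitrarily slow. We identify the missing obstruction using computability theory. A Borel-parametrized class has a Borel learner with linear rate exactly when it has no infinite DSL tree and no realizable sequence whose labels are, block by block, hyperarithmetically independent.

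## 1 Introduction

In universal learning one fixes a hypothesis class and asks how quickly the expected error can tend to zero on every realizable distribution, with constants that may depend on the distribution. For two labels, Bousquet, Hanneke, Moran, van Handel, and Yehudayoff [BHM+21] found that the optimal rate is exponential, linear, or arbitrarily slow. Kalavasis, Velegkas, and Karbasi [KVK22] extended this to finitely many labels.

Hanneke, Moran, and Zhang [HMZ23] treated countably many labels. There the rate is exponential exactly when the class has no infinite Littlestone tree. It is at least linear, up to logarithmic factors, exactly when the class has no infinite Daniely–Shalev-Shwartz–Littlestone (DSL) tree. The logarithms came from the PAC bounds then available, which Pabbaraju [Pab26] has since made optimal.

Uncountable label spaces were left open in [HMZ23], where the measurability of the learner was singled out as the difficulty. One might expect this difficulty to be only technical. Finite DS dimension characterizes PAC learning for any set of labels [BCD+22], and the realizable rates of universal transductive online learning extend to uncountably many labels [HW26]. But the PAC learner orients a possibly uncountable hypergraph using the axiom of choice, and nothing guarantees that the result is measurable.

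We show that part of the countable theory survives and part of it is false. Here are informal versions of our results. The precise versions are Theorems 4.1, 4.7, 4.8, and 5.1.

**Theorem 1.1 (Informal).** *For every class of Borel functions, with any standard Borel label space, the optimal rate is exponential, linear, or arbitrarily slow.*

This holds both for Borel learners and for the universally measurable learners of [BHM+21, HMZ23]. It has no logarithmic gap and makes no assumption on the class as a whole. For the next two theorems we assume, as those papers do, that the class has a Borel parametrization.

**Theorem 1.2 (Informal).** *The exponential rate is attainable if and only if there is no infinite Littlestone tree. In that case a Borel learner attains it.*

The linear rate meets a new obstruction. Arrange a sequence of examples in blocks of sizes $1,2,3,\dots$. Call it *free* over an oracle if no label is hyperarithmetic in the oracle, the earlier blocks, and the rest of its own block.

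**Theorem 1.3 (Informal).** *A Borel learner attains the linear rate if and only if there is no infinite DSL tree and no realizable sequence which is free over a code for the class.*

The answer is the same for every oracle in the cone above a code, so it does not depend on how the class is presented. There are no such free sequences when the labels are countable, or when the class is definable in an o-minimal expansion of the real field. In general, however, the second condition is needed.

**Theorem 1.4 (Informal).** *There is a compact class of DS dimension one, and so with no infinite DSL tree, on which every universally measurable learner is arbitrarily slow.*

The classification is therefore complete for Borel learners. For universally measurable learners we determine the possible rates, characterize the exponential rate, and refute the DSL criterion. We do not know whether the criterion of Theorem 1.3, which is sufficient for these learners, is also necessary (Question 5.2).

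Several ingredients come from earlier work. Ordinal ranks of positions, learned constraints on tuples of examples, and voting over tested batches are from [BHM+21] and were adapted to multiclass learning in [HMZ23]. One-inclusion prediction is from [HLW94, DS14], and the idea of first learning a menu of labels is from [BCD+22]. Our locking condition is modelled on the locking sequences of Blum and Blum [BB75].

## 2 Preliminaries and notation

### 2.1 Universal learning

The *domain* $X$ and the *label space* $Y$ are nonempty standard Borel spaces, which we take to be Borel subsets of $2^{\mathbb N}$. Let $Z=X\times Y$ be the space of *examples*. If $u$ is a tuple, $u_{-i}$ denotes $u$ with its $i$th entry deleted.

A *hypothesis class* is a nonempty set $\mathcal H$ of Borel functions $X\to Y$. It is *Borel-parametrized* if $\mathcal H=\{h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $h$.

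A finite list of examples is *realizable* if some member of $\mathcal H$ labels all of them correctly. An infinite sequence is realizable if each finite part is. A Borel probability measure $P$ on $Z$ is realizable if $\inf_{h\in\mathcal H}P\{h(x)\ne y\}=0$. An i.i.d. sequence from such a $P$ is almost surely realizable, since a hypothesis of error $\epsilon$ fits the first $n$ terms with probability $(1-\epsilon)^n$.

The word *measurable* may be read throughout as either "Borel" or "universally measurable", provided that it is read consistently. Both kinds of map are closed under composition. A *learner* $A$ is a sequence of measurable maps $Z^n\times X\to Y$. Its expected error is
$$E_n(A,P)=P^{n+1}\{(z_1,\dots,z_n,(x,y)):A(z_1,\dots,z_n,x)\neq y\}.$$

**Definition 2.1.** A learner has *exponential rate* if for each realizable $P$ there are $C,c>0$ with $E_n(A,P)\le C\exp(-cn)$ for all $n\ge1$. It has *linear rate* if the same holds with the bound $C/n$. The class *requires arbitrarily slow rates* if, for every learner and every $R(n)\to0$, some realizable $P$ has $E_n(A,P)\ge R(n)$ infinitely often.

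Apart from degenerate classes, nothing faster than the exponential rate is possible. Suppose two hypotheses agree at $x$ and differ at $x'$. Under the uniform distribution on $\{x,x'\}$, one of them forces error at least $2^{-n-1}$ infinitely often.

**Definition 2.2.** A *line in direction $i$* in $Y^k$ is a maximal set of tuples which agree off coordinate $i$. A *pseudo-cube* is a nonempty finite subset of $Y^k$ which meets no line in exactly one point. The *DS dimension* of $\mathcal H$ is the supremum of the $k$ such that $\{(h(x_1),\dots,h(x_k)):h\in\mathcal H\}$ contains a pseudo-cube for some $x_1,\dots,x_k$.

A projection of a pseudo-cube to a nonempty set of coordinates is again a pseudo-cube. We call $G\subseteq Z^k$ *cube-free* if none of its sections $\{\bar y:(\bar x,\bar y)\in G\}$ contains a pseudo-cube.

**Definition 2.3.** Fix positive integers $k_0,k_1,\dots$. A *position* of length $n$ is a list $p=(u_0,\dots,u_{n-1})$ with $u_j\in Z^{k_j}$. A *tree* for $\mathcal H$ is a tree of realizable positions, rooted at the empty position, in which the children of each internal node $p$ of length $n$ are the positions $p^\frown(\bar x,\bar y)$ for one tuple $\bar x\in X^{k_n}$ and all $\bar y$ in one pseudo-cube. It is *infinite* if it has no leaves. It is a *Littlestone tree* if $k_n=1$ for all $n$, and a *DSL tree* if $k_n=n+1$.

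A one-dimensional pseudo-cube is a finite set of at least two labels, so an infinite Littlestone tree can be pruned to the usual binary one.

The combinatorial part of the next lemma is due to Pabbaraju [Pab26], using the linear-algebraic method of [HMMS26]. We include a proof, since we also need a Borel choice.

**Lemma 2.4.** *Let $V\subseteq\mathbb N^N$, and suppose that no projection of $V$ to $k$ coordinates contains a pseudo-cube. Then there is $\phi\colon V\times\{1,\dots,N\}\to\{0,1\}$ such that:*

1. *for each $v$, we have $\phi(v,i)=0$ for at most $k-1$ values of $i$;*
2. *each line in direction $i$ contains at most one $v$ with $\phi(v,i)=1$.*

*Moreover, $\phi$ can be chosen as a Borel function of $V$.*

*Proof.* If $N<k$, take $\phi=0$. Otherwise let $W\subseteq V$ be finite, and let $W_{-i}$ be its projection forgetting coordinate $i$.

We claim that $\mathbb R^W$ is spanned by functions depending on at most $k-1$ coordinates. Suppose $f$ is orthogonal to every function that ignores some coordinate. Then $f$ sums to zero on each line, so its support is empty or a pseudo-cube. The latter is excluded. Hence $\mathbb R^W$ is spanned by functions on the sets $W_{-i}$, and repeating the argument on these projections proves the claim.

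Choose a basis of such functions. At most $|W_{-i}|$ of its members ignore coordinate $i$, and each member ignores at least $N-k+1$ coordinates. Thus
$$\sum_i|W_{-i}|\ge(N-k+1)|W|.$$
The left side counts the lines meeting $W$. By Hall's theorem, each point of any finite subset of $V$ can be given $N-k+1$ of its lines, with no line given twice. Compactness now yields $\phi$.

Extend $\phi$ by zero off $V$. The solutions form a nonempty closed subset of a Cantor space. A finite assignment extends to a solution exactly when it is compatible with every finite set of constraints, and this is a Borel condition on $V$. So the lexicographically least solution is Borel in $V$. ∎

### 2.2 Descriptive set theory and computability

We use the following classical facts about standard Borel spaces.

* **(D1)** An analytic set covered by countably many coanalytic sets $C_n$ is covered by disjoint Borel sets $B_n\subseteq C_n$. This is Novikov separation [Kec95, 28.5].
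* **(D2)** A partial function into $Y$ with analytic graph extends to a total Borel function. To see this, apply Lusin separation to each bit of the value, and replace values outside $Y$ by a fixed label.
* **(D3)** A well-founded analytic relation has countable rank [Kec95, 31.1].
* **(D4)** Let $\mathcal Q$ be a Borel family of finite tuples. If no tuple in $\mathcal Q$ has all its entries in the analytic set $E$, then the same is true of some Borel superset of $E$. This is a case of the first reflection theorem [Kec95, 35.10].

For an oracle $a\in2^{\mathbb N}$, we write $\Sigma^1_1(a)$ for the sets which are effectively analytic relative to $a$, and $\Delta^1_1(a)$ for the countable set of reals hyperarithmetic in $a$. Every analytic set is $\Sigma^1_1(a)$ for some $a$. Finite tuples of reals are identified with their joins.

* **(D5)** The relation $y\in\Delta^1_1(a)$ is $\Pi^1_1$. There are partial functions $d_0,d_1,\dots$ with coanalytic graphs such that $\Delta^1_1(a)=\{d_j(a):d_j(a)\text{ is defined}\}$ for all $a$. If $\{y\}$ is $\Sigma^1_1(a)$, then $y\in\Delta^1_1(a)$. See [Mos09, §4D].
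* **(D6)** On a countable power of $2^{\mathbb N}$, the *Gandy–Harrington topology*, generated by the $\Sigma^1_1(a)$ sets, refines the usual topology and satisfies the Baire category theorem. See [HKL90].

## 3 Free sequences

Consider the real polynomials of degree less than $d$, with their values as labels. A single label may be arbitrarily complicated, but among any $d+1$ examples some label can be recovered from the rest of the data. For the class of all Borel functions, on the other hand, the labels can be mutually generic. We now make this distinction precise.

A *block sequence* is a sequence $z=(u_1,u_2,\dots)$ with $u_k\in Z^k$. Write $y_{k,i}(z)$ for the $i$th label in $u_k$. Its *context* $c_{k,i}(z)$ consists of $u_1,\dots,u_k$ with that one label erased. A *predictor* is a function $f$, attached to a pair $(k,i)$, from contexts to labels. The sequence $z$ *evades* $f$ if $f(c_{k,i}(z))\ne y_{k,i}(z)$.

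**Definition 3.1.** A block sequence $z$ is *free over* an oracle $b$ if
$$y_{k,i}(z)\notin\Delta^1_1(b\oplus c_{k,i}(z))\qquad\text{for all }i\le k.$$

If $\mathcal H$ is Borel-parametrized, its set of realizable finite lists is analytic. A *code* for $\mathcal H$ is an oracle $a$ for which this set is $\Sigma^1_1(a)$. The next proposition says that one free sequence over a code settles the matter for all oracles at once.

**Proposition 3.2.** *Let $\mathcal H$ be Borel-parametrized, with code $a$. The following are equivalent.*

1. *Some realizable block sequence is free over $a$.*
2. *For every oracle $b$, some realizable block sequence is free over $b$.*
3. *For every countable family of Borel predictors, some realizable block sequence evades all of them.*

*Proof.* Clearly (2) implies (1).

Assume (1). We prove (3) by an argument in the style of Harrington's proof of Silver's theorem. By (D5), the set $F$ of realizable block sequences free over $a$ is a nonempty $\Sigma^1_1(a)$ set. Work in the Gandy–Harrington topology. By (D6), it suffices to show for each Borel predictor $f$ that
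$$M=\{z:f(c_{k,i}(z))=y_{k,i}(z)\}$$
is meager in $F$. The set $M$ has the Baire property. So if it is not meager in $F$, there is a nonempty $\Sigma^1_1(a)$ set $U\subseteq F$ with $U\setminus M$ meager. Consider the $\Sigma^1_1(a)$ set
$$U'=\{(z,z')\in U^2:c_{k,i}(z)=c_{k,i}(z'),\ y_{k,i}(z)\ne y_{k,i}(z')\}.$$
It is nonempty. Otherwise, for $z\in U$, the singleton $\{y_{k,i}(z)\}$ would be $\Sigma^1_1(a\oplus c_{k,i}(z))$, contrary to freeness.

Give the space of pairs its own Gandy–Harrington topology. Both coordinate projections are continuous and open, so they pull meager sets back to meager sets. Hence some pair in $U'$ has both entries in $M$. Then $f$ takes two values on one context, which is impossible.

Finally, suppose (2) fails for $b$. The analytic set of realizable block sequences is then covered by the coanalytic sets
$$C_{k,i,j}=\{z:d_j(b\oplus c_{k,i}(z))=y_{k,i}(z)\}.$$
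By (D1) it is covered by Borel sets $B_{k,i,j}\subseteq C_{k,i,j}$. Each set $\{(c_{k,i}(z),y_{k,i}(z)):z\in B_{k,i,j}\}$ is an analytic graph of a partial function. By (D2) it extends to a Borel predictor. No realizable block sequence evades all of these, so (3) fails. ∎

We call $\mathcal H$ *free* if these conditions hold. By (3), freeness depends neither on the code nor on the embeddings of $X$ and $Y$ in Cantor space.

**Corollary 3.3.** *A Borel-parametrized class is not free if $Y$ is countable, or if its parametrization is definable in an o-minimal expansion of the real field.*

*Proof.* In the first case use the constant predictors.

In the second case, pass to a countable language in which the parametrization is definable without parameters, and suppose $\Theta\subseteq\mathbb R^d$. Definable closure is a pregeometry [PS86]. The labels of a realizable block have rank at most $d$ over its instances, since they are definable from those instances and one $\theta\in\Theta$. So in block $d+1$ some label is definable from the instances and the other labels. There are only countably many functions definable without parameters, and they are Borel by cell decomposition [vdD98]. Thus (3) fails. ∎

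## 4 Positive results

### 4.1 The three rates

In this subsection $\mathcal H$ is an arbitrary hypothesis class.

**Theorem 4.1.** *For either meaning of "measurable", exactly one of the following holds.*

1. *Some learner has exponential rate.*
2. *Some learner has linear rate, and for every learner $A$ some realizable $P$ has $E_n(A,P)>1/(10n)$ infinitely often.*
3. *$\mathcal H$ requires arbitrarily slow rates.*

We will extract a structure from any learner which has some rate, and then use that structure to build an optimal learner.

**Definition 4.2.** A *scheme* is a countable family of measurable sets $G^e\subseteq Z^{m_e}\times Z^{k_e}$, where $k_e\ge 1$, with the following *locking* property. For each realizable sequence $z_1,z_2,\dots$ there is an $e$ such that the section $G^e(z_1,\dots,z_{m_e})$ contains every $k_e$-tuple of terms of the sequence.

It is a *graph scheme* if $k_e=1$ and $G^e(s)$ is the graph of $g^e(s,\cdot)$, for measurable functions $g^e$. It is a *witness scheme* if there are countably many measurable functions $f^e_j$ such that, for all $e$ and $s$:

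* **(W1)** $G^e(s)$ is cube-free;
* **(W2)** every $u=((x_i,y_i))_{i\le k_e}\in G^e(s)$ satisfies $y_i=f^e_j(s,u_{-i},x_i)$ for some $i$ and $j$.

Theorem 4.1 rests on two propositions.

**Proposition 4.3.** *Let $A$ be a learner and $R(n)\to0$. Suppose that each realizable $P$ has $E_n(A,P)\le R(n)$ for all large $n$. Then there is a witness scheme. If $R(n)=1/(10n)$, there is a graph scheme.*

*Proof.* Consider any realizable sequence $z_1,z_2,\dots$. For a probability vector $p$ on the positive integers, the distribution $P_p=\sum_tp_t\delta_{z_t}$ is realizable. These vectors form a complete space in the $\ell^1$ metric, and $E_n(A,P_p)$ is continuous in $p$. The closed sets
$$\{p:E_n(A,P_p)\le R(n)\text{ for all }n\ge N\}$$
cover the space, so one of them contains a ball. Hence there are $N,m\geq 1$, a rational probability vector $w$ on $\{1,\dots,m\}$, and a rational $\eta\in(0,1)$ such that
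$$E_n\big(A,(1-\eta')P_w+\eta'P_p\big)\le R(n)\quad\text{for all }n\ge N,\ \eta'\in[0,\eta],\text{ and }p.\tag{$*$}$$
The schemes below list all possible values of these parameters, so they do not depend on the sequence.

*The witness scheme.* For $e=(m,w,\eta,n)$ put $m_e=m$ and $k_e=k=8n$. Given $s\in Z^m$ and $u=((x_i,y_i))_{i\le k}$, make $n$ independent draws. Each draw picks $s_t$ with probability $(1-\eta)w_t$ and the $i$th entry of $u$ with probability $\eta/k$. Let $q_i(s,u)$ be the probability that the $i$th entry of $u$ is never picked and that $A$, trained on the draws, outputs $y_i$ at $x_i$. Set
$$G^e(s)=\Big\{u:\sum_{i\le k}q_i(s,u)>k/2\Big\}.$$
This is measurable, as it is defined by finitely many evaluations of $A$.

If $q_i(s,u)>0$, then $y_i$ is the output of $A$ at $x_i$ on one of the finitely many $n$-tuples formed from $s$ and $u_{-i}$. This gives (W2).

For (W1), fix $s$ and the instances $x_1,\dots,x_k$. The sum of $q_i$ over any line in direction $i$ is at most $1$. A pseudo-cube $Q$ meets at most $|Q|/2$ such lines. So the average of $\sum_iq_i$ over $Q$ is at most $k/2$, and some point of $Q$ lies outside the section.

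For locking, take the parameters in $(*)$, an $n\ge N$ with $R(n)\le\eta/8$, and $s=(z_1,\dots,z_m)$. Let $u$ be any $k$-tuple of terms. Apply $(*)$ with $\eta'=\eta$ and with $P_p$ the empirical distribution of $u$. It shows that the probability of mislabelling $x_i$, averaged over $i$, is at most $1/8$. Each entry of $u$ is picked with probability at most $n\eta/k\le1/8$. So the average of the $q_i$ is at least $3/4$, and $u\in G^e(s)$.

*The graph scheme.* For $e=(m,w,n)$, train $A$ on $n$ independent draws from $\sum_tw_t\delta_{s_t}$. Let $g^e(s,x)$ be the label it outputs at $x$ with probability greater than $1/2$, or a fixed label if there is none.

For locking, take the parameters in $(*)$, an $n\ge\max(N,2,1/\eta)$, and $s=(z_1,\dots,z_m)$. Let $\pi$ be the probability that this training mislabels a given term $z_t$. Applying $(*)$ with $\eta'=1/n$ and $P_p=\delta_{z_t}$ gives
$$\frac1{10n}\ge\frac1n\Big(1-\frac1n\Big)^n\pi\ge\frac{\pi}{4n}.$$
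Thus $\pi<1/2$, and $z_t$ lies on the graph of $g^e(s,\cdot)$. ∎

**Proposition 4.4.** *A graph scheme yields a learner with exponential rate. A witness scheme yields a learner with linear rate.*

Call a pair $(e,s)$ *valid* for $P$ if $P^{k_e}(G^e(s))=1$. We first show how to find valid pairs, and then how to use one.

**Lemma 4.5.** *Given a scheme, there is a measurable procedure which turns $n$ examples into a nonempty finite list of pairs $(e,s)$ and has the following property. For each realizable $P$ there are $C,c,K>0$ such that, with probability at least $1-C\exp(-cn)$, every listed pair has $k_e\le K$ and at least two thirds of the list is valid.*

*Proof.* An i.i.d. sequence from $P$ is almost surely realizable, so some fixed $e$ locks on it with positive probability. Condition on the first $m_e$ terms $s$. Disjoint tuples of later terms are independent, so $e$ locks with conditional probability zero unless $(e,s)$ is valid. Hence $(e,s)$ is valid with positive probability.

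A *design* is a triple $(e,r,t)$ with $r,t\ge1$. To run it, use fresh examples to draw $s_1,\dots,s_r\in Z^{m_e}$ and $t$ test tuples in $Z^{k_e}$. Return the first $(e,s_j)$ for which $G^e(s_j)$ contains all the test tuples, or $(e,s_1)$ if there is none.

For the $e$ found above, choose $r$ so that some $(e,s_j)$ is valid with probability at least $0.99$. Then choose $t$ so that, with probability at least $0.99$, every invalid $(e,s_j)$ fails a test. This design $D^*$ returns a valid pair with probability at least $0.98$.

Enumerate all designs in advance, and split the $n$ examples into halves. For each of the first $n$ designs which fits in the first half, run it on as many disjoint batches of that half as possible. Call an output $(e,s)$ *refuted* if $G^e(s)$ omits one of the consecutive disjoint $k_e$-tuples of the second half. A design *passes* if at most a tenth of its outputs are refuted. Return the outputs of the first design which passes, or a fixed pair if none does.

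Valid outputs are almost surely not refuted. So by Hoeffding's inequality $D^*$ passes except with exponentially small probability. It remains to consider the finitely many designs up to $D^*$, which also supply the bound $K$. Let $q$ be the probability that one run of such a design is invalid.

If $q\le1/4$, then at most a third of its outputs are invalid, except with exponentially small probability.

If $q>1/4$, there is an $\epsilon>0$ such that one run has $P^{k_e}(G^e(s))<1-\epsilon$ with probability greater than $1/4$. Except with exponentially small probability, at least a fifth of the outputs are of this kind. The probability that any of them escapes refutation is at most $n(1-\epsilon)^{\lfloor n/(2k_e)\rfloor}$. So this design passes with exponentially small probability. A union bound completes the proof. ∎

**Lemma 4.6.** *Given a witness scheme, there is a rule, measurable jointly in $(e,s)$, $2n$ examples, and the test instance, whose expected error is at most $2(k_e-1)/(n+1)$ whenever $P$ is realizable and $(e,s)$ is valid for $P$.*

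*Proof.* Write $k=k_e$ and $G=G^e(s)$. From the first $n$ examples $S$, form the countable *menu*
$$M_S(x)=\{f^e_j(s,u,x):j\text{ arbitrary},\ u\text{ a }(k-1)\text{-tuple from }S\}.$$
Among $n+1$ i.i.d. examples, almost surely every $k$-tuple with distinct indices lies in $G$. By (W2), at most $k-1$ of these examples have a label outside the menu formed from the other $n$. By exchangeability, a test label lies outside its menu with probability at most $(k-1)/(n+1)$.

Now fix $S$, and use the remaining $n$ examples to predict at $x$. If $x$ is the instance of one of them, copy its label. Otherwise keep those examples whose labels lie in their menus. Sort their instances together with $x$ lexicographically, with repetitions, as $x_1,\dots,x_N$.

Let $V$ be the set of $v\in\prod_iM_S(x_i)$ such that every subsequence of $((x_i,v_i))_{i\le N}$ of length $k$ lies in $G$. Naming each menu entry by its first occurrence in a fixed enumeration makes $V$ a subset of $\mathbb N^N$ which depends measurably on the data. By (W1), Lemma 2.4 applies and gives $\phi$. If $x=x_i$, look for a $v\in V$ which matches the known labels and has $\phi(v,i)=1$. There is at most one. Predict $v_i$ if it exists, and a fixed label otherwise. This rule is measurable.

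Consider the second $n$ examples together with the test example, and let $I$ index those whose labels lie in their menus. Almost surely equal instances have equal labels, so a repeated instance is predicted correctly when it is left out. Leaving out any other member of $I$ always produces the same sorted list, the same $V$, and the same $\phi$. The true labelling $v$ almost surely lies in $V$, and position $i$ is mispredicted only if $\phi(v,i)=0$. So at most $k-1$ members of $I$ are mispredicted.

By exchangeability, the probability that the test label is in its menu and is mispredicted is at most $(k-1)/(n+1)$. Adding the two bounds proves the lemma. ∎

*Proof of Proposition 4.4.* For a graph scheme, take the plurality vote of the functions $g^e(s,\cdot)$ listed by Lemma 4.5, breaking ties by position in the list. Valid pairs have error zero. So the vote has error zero with probability at least $1-C\exp(-cn)$.

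For a witness scheme, use $3n$ examples, discarding any remainder. Apply Lemma 4.5 to the first $n$. Apply Lemma 4.6 to each listed pair and the other $2n$, and take the plurality vote. If two thirds of the list is valid and the vote is wrong, then at least a sixth of the list is both valid and wrong. By Markov's inequality the expected error is at most
$$\frac{12K}{n+1}+C\exp(-cn).\qquad∎$$

*Proof of Theorem 4.1.* The cases are mutually exclusive. If (3) fails, Propositions 4.3 and 4.4 give a learner with linear rate. If the lower bound in (2) also fails, they give a learner with exponential rate. ∎

### 4.2 Which classes have which rate

We now assume that $\mathcal H$ is Borel-parametrized.

**Theorem 4.7.** *The following are equivalent.*

1. *$\mathcal H$ has no infinite Littlestone tree.*
2. *Some Borel learner has exponential rate.*
3. *Some universally measurable learner has exponential rate.*

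**Theorem 4.8.** *If $\mathcal H$ has no infinite DSL tree and is not free, then some Borel learner has linear rate. Otherwise $\mathcal H$ requires arbitrarily slow rates from Borel learners.*

By Section 4.1, it is enough to decide when schemes exist. We begin with the obstructions.

**Proposition 4.9.** *An infinite Littlestone tree rules out a graph scheme, and an infinite DSL tree rules out a witness scheme. If there is a witness scheme, then there are countably many measurable predictors such that no realizable block sequence evades all of them.*

*Proof.* Given a tree and a scheme of the corresponding kind, we build a branch in stages. At stage $e$, move to a node which already lists at least $m_e$ examples and whose pseudo-cube has dimension at least $k_e$. Let $s$ be the first $m_e$ examples. The projection of the pseudo-cube to its first $k_e$ coordinates is a pseudo-cube, while $G^e(s)$ is cube-free. So some child contributes a tuple outside $G^e(s)$, and we move to that child. The examples along the branch form a realizable sequence on which no $e$ locks, a contradiction.

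For the last assertion, concatenate a realizable block sequence, and let $e$ lock on it with initial segment $s$. Take a block of size at least $k_e$ which lies after $s$. Its first $k_e$ examples form a tuple in $G^e(s)$. By (W2), one of their labels is obtained by applying some $f^e_j$ to part of its context. There are countably many predictors of this form. ∎

For the converse we need a Borel form of the ordinal strategies of [BHM+21].

**Proposition 4.10.** *Fix $k_0,k_1,\dots$ and suppose that $\mathcal H$ has no infinite tree. Then one can assign to each position $p$ of length $n$ a cube-free set $G(p)\subseteq Z^{k_n}$, with $\{(p,u):u\in G(p)\}$ Borel, so that the following holds. For every realizable sequence there is a position $p$, made of its terms, such that $G(p)$ contains every tuple of its terms of the appropriate length.*

*Proof.* Let $D_0$ be the set of realizable positions. Put $p\in D_{\alpha+1}$ if there are a tuple $\bar x$ and a pseudo-cube $Q$ with $p^\frown(\bar x,\bar y)\in D_\alpha$ for all $\bar y\in Q$. Take intersections at limit ordinals. These sets decrease, and they are analytic for countable $\alpha$.

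Consider the finite trees with all leaves at the same depth. Adding one level is an analytic relation on these trees, and it is well-founded because there is no infinite tree. By (D3), the one-node tree has a countable rank $\alpha_0$. By induction on $\alpha$, a tree whose leaves all lie in $D_\alpha$ has rank at least $\alpha$. Hence the empty position is not in $D_{\alpha_0+1}$.

We recursively construct Borel sets $B_n$ of positions of length $n$, and a Borel function $\beta\le\alpha_0$ on them, such that $p\notin D_{\beta(p)+1}$. Let $B_0$ consist of the empty position, with value $\alpha_0$. Given $B_n$, the set
$$\{(p,u):p\in B_n,\ p^\frown u\in D_{\beta(p)}\}$$
is analytic. Its section at each $p$ is cube-free, since $p\notin D_{\beta(p)+1}$. By (D4) it has a Borel superset with cube-free sections. These sections define $G(p)$ for $p\in B_n$. For other $p$ of length $n$, let $G(p)$ be empty.

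If $p\in B_n$ and $u\notin G(p)$, then $p^\frown u\notin D_{\beta(p)}$. So either $p^\frown u$ is not realizable, or $p^\frown u\notin D_{\gamma+1}$ for some $\gamma<\beta(p)$. These are countably many coanalytic alternatives, and (D1) chooses a true one in a Borel way. Discard $p^\frown u$ if the first alternative is chosen. Otherwise put it in $B_{n+1}$ with $\beta(p^\frown u)=\gamma$.

Given a realizable sequence, start at the empty position. As long as some tuple $u$ of terms lies outside $G(p)$, replace $p$ by $p^\frown u$. These positions are realizable, so none is discarded. The ordinal $\beta$ drops at each step, so the process stops. ∎

A position made of terms of a sequence is specified by a finite list of indices. Letting $e$ range over such lists, with $m_e$ the largest index used, turns the sets $G(p)$ into a Borel scheme satisfying (W1).

*Proof of Theorem 4.7.* Assume (1), and apply Proposition 4.10 with $k_n=1$. A cube-free subset of $Z$ is the graph of a partial function, so (D2) enlarges the resulting scheme to a Borel graph scheme. Proposition 4.4 gives (2), which implies (3). Finally, (3) gives a graph scheme by Proposition 4.3, and so gives (1) by Proposition 4.9. ∎

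*Proof of Theorem 4.8.* Suppose that $\mathcal H$ has no infinite DSL tree and is not free. Take the sets $G(p)$ from Proposition 4.10, with $k_n=n+1$. By Proposition 3.2, fix countably many Borel predictors such that no realizable block sequence evades all of them.

For $p'=(u_1,\dots,u_{k-1})$, let $G'(p')$ be the set of $u\in Z^k$ in which, taken as the next block, some label is correctly given by one of these predictors. Every realizable sequence has a position $p'$, made of its terms, such that $G'(p')$ contains all $k$-tuples of its terms. Otherwise we could keep appending tuples and obtain a realizable block sequence evading every predictor.

The products $G(p)\times G'(p')$, indexed by pairs of lists of indices, therefore form a Borel scheme. The first factor gives (W1), because projections of pseudo-cubes are pseudo-cubes. The second factor gives (W2). Proposition 4.4 now provides a Borel learner with linear rate.

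Conversely, suppose $\mathcal H$ does not require arbitrarily slow rates from Borel learners. Proposition 4.3 gives a Borel witness scheme. By Propositions 4.9 and 3.2, there is no infinite DSL tree and $\mathcal H$ is not free. ∎

**Remark 4.11.** Theorem 4.8 is unchanged if learners may be *C-measurable*, that is, measurable for the least $\sigma$-algebra containing the open sets and closed under the Souslin operation. This allows, for example, Jankov–von Neumann selection. The predictors obtained from Propositions 4.3 and 4.9 are evaluations of the learner on parts of the context, so they are C-measurable too. The sets $M$ in the proof of Proposition 3.2 then still have the Baire property in the Gandy–Harrington topology, since the Souslin operation preserves that property in any topological space. That is all the proof required of them.

## 5 Negative results

We now show that a class can be free, and hard for all universally measurable learners, while having DS dimension one. The labels in our example represent cosets of subgroups, as in the construction of pseudo-cubes in [BCD+22]. Our group is compact, and we rule out relations in it by the power series argument of Magnus [Mag35].

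**Theorem 5.1.** *There is a class $\mathcal H$ of functions $\mathbb N\to2^{\mathbb N}$, continuously parametrized by Cantor space, which has DS dimension one and requires arbitrarily slow rates from universally measurable learners.*

*Proof.* Consider formal power series over $\mathbb F_2$ in noncommuting variables $t_0,t_1,\dots$. Such a series is an arbitrary assignment of coefficients to finite words. There are no zero divisors: if $v$ and $w$ are shortest words occurring in two nonzero series, then $vw$ occurs in their product.

Let $\Gamma$ be the set of series with constant term $1$. Under multiplication and the product topology it is a compact group, homeomorphic to Cantor space. Let $\Gamma_i$ be the subgroup of series not involving $t_i$, and let $\rho_i\colon\Gamma\to\Gamma_i$ be the continuous homomorphism which sets $t_i=0$. Take $Y=\Gamma$ and
$$h_g(i)=g\,\rho_i(g)^{-1},\qquad\mathcal H=\{h_g:g\in\Gamma\}.$$
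Since $\rho_i$ is the identity on $\Gamma_i$,
$$h_g(i)=h_{g'}(i)\iff g^{-1}g'\in\Gamma_i.\tag{$**$}$$

*The DS dimension is one.* It is at least one because $\Gamma_i\ne\Gamma$. Suppose there is a pseudo-cube on two instances $i,j$, which must be distinct. It is the edge set of a finite bipartite graph of minimum degree at least two, so it contains a cycle. Choose $g_0,\dots,g_{2r}=g_0$ realizing the successive edges of the cycle. By $(**)$, the elements $c_l=g_{l-1}^{-1}g_l$ lie alternately in $\Gamma_i\setminus\Gamma_j$ and $\Gamma_j\setminus\Gamma_i$, and
$$c_1c_2\cdots c_{2r}=1.$$

Thus each $c_l$ involves exactly one of $t_i,t_j$, and we may assume that $c_1$ involves $t_j$. Choose $n_l\ge1$ such that some word of $c_l$ has exactly $n_l$ occurrences of that letter, and let $c'_l\ne0$ be the sum of all such words of $c_l$.

Consider the words of the product which, when all other letters are deleted, become
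$$t_j^{n_1}t_i^{n_2}\cdots t_i^{n_{2r}}.$$
There are $2r$ runs here, and each of the $2r$ factors can contribute to only one run. So factor $l$ contributes exactly run $l$. This part of the product therefore equals $c'_1\cdots c'_{2r}$, which is nonzero. That contradicts $c_1\cdots c_{2r}=1$.

*The rates are arbitrarily slow.* Let $z(g)$ be the realizable block sequence which lists the examples $(i,h_g(i))$ in order. Fix a universally measurable predictor, say for the label of instance $i$. Let $M$ be the set of $g$ for which it is correct on $z(g)$. This set is measurable for Haar measure.

For $r\ge1$ put $b_r=1+t_i^r$. It lies in $\Gamma_j$ for every $j\ne i$. If $r\ne r'$, then $b_r^{-1}b_{r'}$ is a series in $t_i$ alone and is not $1$, so it is not in $\Gamma_i$. By $(**)$, the hypotheses $h_{gb_r}$ agree off $i$ and have pairwise different values at $i$. Hence at most one of the elements $gb_r$ lies in $M$. The translates $Mb_r^{-1}$ are thus pairwise disjoint and of equal measure, so $M$ is null.

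Consequently, for any countable family of universally measurable predictors, $z(g)$ evades them all for almost every $g$. By Proposition 4.9 there is no universally measurable witness scheme. By Proposition 4.3 the class requires arbitrarily slow rates. ∎

The domain here is countable, so realizable distributions are discrete and expected error makes sense for learners which are not measurable at all. With the axiom of choice, the compactness argument of Lemma 2.4 applies to uncountable $V$ and gives such a learner with error at most $1/(n+1)$. Under ZF, dependent choice, and the axiom of determinacy, every learner is universally measurable, and the proof above shows that no learner has any rate. The appeal to choice in the DS characterization thus changes the learning rate of a single explicit class.

Theorem 5.1 uses a measure on the class, whereas freeness in general gives us only Baire category. This is why Theorem 4.8 does not cover every universally measurable learner.

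**Question 5.2.** Is there, perhaps under the continuum hypothesis, a free Borel-parametrized class for which some universally measurable learner has linear rate?

**Question 5.3.** Does freeness also govern agnostic universal learning with uncountably many labels?
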